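# Unit Roots under Multiplicative Measurement Error: Optimal Tests and the Cost of a Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit root tests are routinely applied to series that are measured with error. Zhang and Yi (2020) asked for an analogue of the augmented Dickey–Fuller test that allows for this. We study the question for autoregressions of fixed order, with independent innovations having four moments, whose level is multiplied by a random error. The answer depends on the drift.

Suppose first that the drift is nonzero, that the errors are positive, i.i.d. and independent of the series, and that errors and innovations have regular densities. Up to a convergent term, the log likelihood is then that of an explicit recursion indexed by the drift and one further number $\kappa$. Only functions of these two numbers can be estimated consistently. For Gaussian innovations, the best test of a unit root against a root $\rho\in[0,1)$ has type II error $\{T(1-\rho)\}^{-\kappa^2/2+o(1)}$ whenever $T(1-\rho)\to\infty$. No test that controls size uniformly over the innovation variance is consistent.

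Without a drift, we construct statistics that have the error-free Dickey–Fuller and point-optimal limits under every stationary, ergodic, square-integrable error process whose multiplier has nonzero mean. At a unit root without drift, under the regular i.i.d. errors above with finite variance and Gaussian innovations, the optimal rate for the autoregressive coefficients is $T^{1/4}$.

## 1 Introduction

The analysis of a time series often begins by deciding whether it has a unit root. For rates and counts, that decision rests on reports that are wrong by a random percentage. Such an error grows with the level of the series, so it is largest when the series is nonstationary.

Measurement error in stationary autoregressions is well studied; see Tanaka (2002) and Staudenmayer and Buonaccorsi (2005). Zhang and Yi (2020) allowed an intercept and multiplicative errors, and obtained root-$T$ estimators when the error parameters are specified. In their study of COVID-19 mortality they applied the augmented Dickey–Fuller (ADF) test to the reported series. They left open the construction of a test that accounts for the error.

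Existing unit root theory mainly concerns additive error. Additive white noise produces a moving average term, which is covered by Said and Dickey (1984). Homoskedastic noise as large as the random walk leads to the nearly white noise model of Nabeya and Perron (1994). For that model, Wardak and Karmakar (2026) showed that the power envelope of Elliott, Rothenberg and Stock (1996) is unchanged, although the usual modified tests fall short of it. These results do not cover noise proportional to the level.

In this article we treat proportional noise, with and without a drift.

With a drift, we assume positive i.i.d. errors and regular densities. We give an expansion of the exact likelihood and determine which models can be told apart (Theorem 2). We then find the exact exponent of the smallest type II error of a unit root test, and construct tests that approach it when the error law is known (Theorems 3 and 4). For Gaussian innovations the result covers all alternatives from nearly local to fixed. In this problem, $T$ contaminated observations carry information of order $\log T$.

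Without a drift, we recover the error-free limits of the Dickey–Fuller and point-optimal statistics (Theorem 5). This holds for each stationary, ergodic, square-integrable error process whose multiplier has nonzero mean, and no error parameter is supplied. For positive i.i.d. errors of finite variance, we estimate the autoregressive coefficients at a unit root at rate $T^{1/4}$. This rate is optimal for Gaussian innovations and a regular error density (Theorem 6).

Several ingredients come from earlier work.

- Filtering score-transformed observations, and comparing the result with a Bayesian Cramér–Rao bound, goes back to Goggin (1992) and Liptser and Zeitouni (1998). Banerjee and Gurvich (2025) gave steady-state rates. We show that in our problem the gap between the two is summable over time, which turns a filtering bound into a likelihood expansion.
- Proving inconsistency through equivalence of measures is familiar in spatial statistics (Zhang 2004).
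- Logarithmic averages were used for variance estimation by Peligrad and Shao (1994).
- Level crossings were used for unit root testing by Burridge and Guerre (1996). Integrable instruments were studied by Phillips, Park and Chang (2004).

Section 2 sets out the time series model. Section 3 describes the error models and what they destroy. Section 4 develops the tests and the estimator, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model Setup and Framework

For $t\ge1$, the true series is
$$X_t=m+\mu t+Z_t,\qquad Z_t=\rho Z_{t-1}+w_t,\qquad w_t=\sum_{j=1}^p\phi_jw_{t-j}+\epsilon_t, \tag{1}$$
with $Z_t=w_t=0$ for $t\le0$. Here $p\ge1$ is fixed, $-1<\rho\le1$, and $\Phi(z)=1-\sum_j\phi_jz^j$ has no zero in $|z|\le1$. Changing sign if necessary, we take $\mu\ge0$.

The null hypothesis is $\rho=1$, under which the differences $\Delta X_t$ follow an AR($p$) recursion with an intercept. If $|\rho|<1$, the series is stationary around its trend, apart from the initial values.

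The first of the following conditions is assumed throughout.

**(R1)** The $\epsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**(R2)** The characteristic function of $\epsilon_t$ is integrable, and its continuous density is everywhere positive.

We write $\phi=(\phi_1,\ldots,\phi_p)^{\rm T}$, and let $\omega=\sigma/\Phi(1)$ denote the long-run standard deviation of $w_t$.

## 3 Measurement Error and Impact

### 3.1 Measurement Error Models

We observe
$$X_t^*=u_tX_t+e_t,\qquad t=1,\ldots,T, \tag{2}$$
and write $\beta=E(u_t)$ when this mean exists. Both error models of Zhang and Yi (2020) have this form. Each theorem states which of the following conditions it uses.

**(R3)** The process $(u_t,e_t)$ is strictly stationary, ergodic and square integrable, and $\beta\ne0$.

**(R4)** $e_t=0$, and the $u_t$ are positive, i.i.d. and independent of the innovations.

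**(R5)** The variable $\xi_t=\log u_t$ has a positive density $g$, and $\ell=\log g$ is three times continuously differentiable. For some $c_0>0$, $E\exp\{c_0B(\xi_t)\}<\infty$, where
$$B(x)=\max_{1\le j\le3}\ \sup_{|d|\le1}|\ell^{(j)}(x+d)|.$$

Gamma and lognormal errors satisfy (R5). We put $I=E\{\ell'(\xi_t)^2\}$ and $\psi=-\ell'/I$.

### 3.2 Naive Testing

**Theorem 1.** *Let $\rho=1$, and assume (R4) with $0<{\rm Var}(u_t)<\infty$. Compute the ADF $t$-statistic from the $X_t^*$, with an intercept, a linear trend and any fixed number of lags. It tends to $-\infty$ in probability.*

The proof is in Appendix A.2. Thus the naive test rejects a true unit root with probability tending to one, with or without a drift.

### 3.3 What Can Be Learned under a Drift

Let $\mu>0$. Define $\theta$ and $\kappa\ge0$ by
$$\kappa(\kappa+1)=\theta=\begin{cases}I\omega^2/\mu^2,&\rho=1,\\ 0,&|\rho|<1.\end{cases} \tag{3}$$
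Set
$$Y_t=\log\left|\frac{X_t^*}{\mu t}\right|,\qquad h_t=\kappa\,t^{-\kappa-1}\sum_{s<t}s^\kappa\psi(Y_s). \tag{4}$$
Let $f_T$ be the exact likelihood: the joint density of $({\rm sgn}\,X_t^*,Y_t)_{t\le T}$ with respect to counting and Lebesgue measure, evaluated at the data.

**Theorem 2.** *Assume (R2), (R4), (R5) and $\mu>0$.*

1. *The sequence $\log f_T-\sum_{t\le T}\ell(Y_t-h_t)$ converges almost surely to a finite limit.*
2. *Consider two such models with the same $g$. The laws of the infinite sequence $(X_t^*)_{t\ge1}$ are mutually absolutely continuous if the models have the same $(\mu,\kappa)$. Otherwise they are mutually singular.*

The proof is in Appendix A.3. By part (1), the likelihood depends on the order, the coefficients and the innovation law only through $\kappa$, up to a convergent term.

Limits in probability are the same under equivalent laws. By part (2), therefore, only functions of $(\mu,\kappa)$ can be estimated consistently. In particular, with $\sigma$ unknown, no component of $\phi$ has a consistent estimator. Neither does $\rho$ within the range $|\rho|<1$. This is so even when the error distribution is known exactly, so a sensitivity analysis over error parameters cannot repair it.

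### 3.4 The Optimal Error of a Unit Root Test under a Drift

Let $P_0$ be a model with $\rho=1$, $\mu>0$ and index $\kappa$. We consider two kinds of alternative $P_1$, each with the same $g$ as $P_0$.

**(a)** $P_1$ is any fixed model with $|\rho|<1$ and the same $\mu$. In this case we put $c_T=T$.

**(b)** $P_0$ has Gaussian innovations, and $P_1$ differs from it only in having $\rho=1-c_T/T$, where $c_T\le T$ and $c_T\to\infty$.

A test $\varphi_T\in[0,1]$ is the probability of rejecting the unit root given $X_1^*,\ldots,X_T^*$.

**Theorem 3.** *Assume (R2), (R4) and (R5) for both models, and let (a) or (b) hold.*

1. *If $\limsup_TE_0(\varphi_T)<1$, then $E_1(1-\varphi_T)\ge c_T^{-\kappa^2/2-o(1)}$.*
2. *In case (a), assume also that the innovations of $P_1$ have moments of all orders. Then, in either case and for every $\alpha\in(0,1)$, the most powerful level-$\alpha$ test satisfies*
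$$E_1(1-\varphi_T)=c_T^{-\kappa^2/2+o(1)}. \tag{5}$$

The proof is in Appendices A.4 and A.5. Without measurement error, the smallest type II error in case (b) is eventually at most $e^{-c_T}$; see the remark after (S.9). The error replaces this by a power of $c_T$.

For example, gamma errors with mean one and variance $1/2$ have $I=2$. If $\omega=\mu$, then $\kappa=1$. The best type II error is then $T^{-1/2+o(1)}$, even against Gaussian white noise around the trend.

**Corollary 1.** *Let $P_1$ be a fixed model with $|\rho|<1$ and $\mu>0$ that satisfies (R2), (R4) and (R5). Let $E_\sigma$ refer to the Gaussian random walk with drift $\mu$, $m=0$, innovation variance $\sigma^2$ and the same error law.*

1. *If $\limsup_TE_\sigma(\varphi_T)<1$ for every $\sigma>0$, then $E_1(1-\varphi_T)\ge T^{-o(1)}$.*
2. *If $\limsup_T\sup_{\sigma>0}E_\sigma(\varphi_T)<1$, then $\liminf_TE_1(1-\varphi_T)>0$.*

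In the error-free Gaussian AR(1) model with a trend, the Dickey–Fuller test has exact size for all $\sigma$ and is consistent. By part (2), no test has both properties under multiplicative error. The classical impossibility results for unit root tests, such as Blough (1992), rely on rich short-run dynamics under the null. Here the null consists only of Gaussian random walks.

## 4 Methodology of Correcting Measurement Error Effects

### 4.1 Testing with a Drift

Suppose $g$ is specified. Corollary 1 shows that a positive exponent requires a restriction on the null, so we test $\{\rho=1,\ \kappa\ge k\}$ for a chosen $k>0$.

Choose $\lambda\in(0,1/2)$ and $c_T\to\infty$ with $c_T\le T$. Put
$$n=\lceil Tc_T^{\lambda-1}\rceil,\qquad N=\lfloor Tc_T^{-\lambda}\rfloor.$$
Let $\widehat\mu$ be the lower sample median of $\{|X_t^*|/t:T/2<t\le T\}$, divided by the median of the law of $u_t$. Define
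$$\widehat R_t=\frac{\sqrt I}{t^{k+1/2}}\sum_{s=n}^{t-1}s^k\,\psi\!\left(\log\left|\frac{X_s^*}{\widehat\mu s}\right|\right),\qquad \widehat V=\frac1{\log(N/n)}\sum_{t=n}^{N-1}\widehat R_t^2\log(1+1/t).$$
The test rejects the unit root when $\widehat V<1-\lambda$. It does not use $m$, $\mu$, $p$, $\phi$ or the innovation law.

**Theorem 4.** *Assume (R2), (R4), (R5) and $\mu>0$.*

1. *If $\rho=1$ and $\kappa\ge k$, the rejection probability tends to zero.*
2. *Suppose the innovations have moments of all orders, and either $|\rho|<1$ is fixed or $\rho=1-c_T/T$. Then the type II error is at most*
$$c_T^{-(1-2\lambda)\{k^2-\lambda k(k+1)\}/2+o(1)}.$$

The proof is in Appendix A.5. As $\lambda\downarrow0$, the exponent approaches the bound $k^2/2$ of Theorem 3.

### 4.2 Testing without a Drift

Let $\mu=0$ and $n_0=\lceil\sqrt T\rceil$. We estimate the path by local averages and its scale by a logarithmic average:
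$$\widehat X_t=\frac1{n_0}\sum_{s=t-n_0+1}^tX_s^*,\qquad \widehat\omega=\frac{\sqrt{3\pi/2}}{\log T}\sum_{t=1}^Tt^{-5/2}\Big|\sum_{s\le t}X_s^*\Big|.$$
Define
$$\widehat A_1=\frac{\widehat X_T^2}{T\widehat\omega^2},\qquad \widehat A_2=\frac1{T^2\widehat\omega^2}\sum_{t=n_0}^T\widehat X_t^2.$$
Their unobservable counterparts are $A_1=Z_T^2/(T\omega^2)$ and $A_2=\sum_{t\le T}Z_t^2/(T\omega)^2$. Let $J_c$ solve $dJ_c=-cJ_c\,dx+dW$ with $J_c(0)=0$, where $W$ is a standard Brownian motion.

**Theorem 5.** *Let $\mu=0$ and assume (R3). The errors may depend on the innovations.*

1. *If $\rho=1-c/T$ with fixed $c\ge0$, then $\widehat A_j-A_j\xrightarrow{p}0$ for $j=1,2$. Hence*
$$(\widehat A_1,\widehat A_2)\xrightarrow{d}\Big(J_c(1)^2,\ \int_0^1J_c^2\Big).$$
2. *If $|\rho|<1$ is fixed and the observed sequence is almost surely not identically zero, then $(\widehat A_1,\widehat A_2)\xrightarrow{p}(0,0)$.*

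The proof is in Appendix A.6. Under the null, $(\widehat A_1-1)/(2\widehat A_2^{1/2})$ has the Dickey–Fuller limit without deterministic terms. In the setting of part (2), it tends to $-\infty$.

The test that rejects for small $\bar c\widehat A_1+\bar c^2\widehat A_2$, where $\bar c>0$, has the same limiting power as the point-optimal test of Elliott, Rothenberg and Stock (1996). It therefore reaches their envelope at $c=\bar c$. If the innovations are Gaussian and independent of the errors, no test does better there, because a test based on $X^*$ is then a randomized test based on $X$.

No mixing rate is required. For instance, $u_t$ may follow a weekly reporting cycle with random phase, have long memory, or vanish on days without a report.

### 4.3 Estimation without a Drift

When $\mu=0$ and $\rho=1$, the series keeps returning to zero, where multiplicative error is small. Under (R4) its signs are observed exactly. We therefore form Yule–Walker equations from the zero crossings. Put
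$$d_t=\tfrac12({\rm sgn}\,X_t^*-{\rm sgn}\,X_{t-1}^*),\qquad \widetilde\gamma_j=\sum_{t=p+2}^{T-p}d_t\,\Delta X_{t+j}^*\quad(|j|\le p),$$
and let $\widetilde\phi$ solve
$$\widetilde\gamma_i=\sum_{j=1}^p\widetilde\phi_j\widetilde\gamma_{i-j},\qquad i=1,\ldots,p. \tag{6}$$
These equations contain no error parameter.

**Theorem 6.** *Let $\mu=0$ and $\rho=1$, and assume (R4).*

1. *If (R2) holds and $E(u_t^2)<\infty$, then (6) has a unique solution with probability tending to one, and $\widetilde\phi-\phi=O_p(T^{-1/4})$.*
2. *Suppose the innovations are Gaussian and (R5) holds. For each $(\phi,\sigma)$, there are $a>0$ and $(\phi^{(T)},\sigma^{(T)})\to(\phi,\sigma)$ with the following property for large $T$. Under one of these two parameter values, any estimator of the coefficient vector errs by at least $aT^{-1/4}$ with probability at least $1/4$. This holds even if $m$ and $g$ are known.*

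The proof is in Appendix A.7.

## 5 Discussion

Under the stated conditions, multiplicative error separates three situations. For a stationary series with specified error parameters, Zhang and Yi (2020) estimate the coefficients at rate $T^{1/2}$. At a unit root without drift the rate is $T^{1/4}$. With a drift there is no consistent estimator. It therefore matters whether the error multiplies the levels, as here, or the differenced series.

The results have limitations. The test of Section 4.1 needs the error density and a lower bound on $\kappa$. Theorem 5 is pointwise in the error law and in $m$, and its scale estimator averages over only about $\log T$ scales. Large samples may thus be needed, and we have not studied finite-sample performance. With a drift, we have found the exponent of the power envelope as $T(1-\rho)\to\infty$, but not the envelope at a fixed value of $T(1-\rho)$.

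## A Appendix

### A.1 Preliminary Results

We write $C$ for constants independent of $t$ and $T$, and $\|\cdot\|_q$ for the $L^q$ norm. Under (R5), $g'$ and $g''$ are integrable, so
$$E\psi(\xi_t)=0,\qquad E\psi(\xi_t)^2=1/I,\qquad E\psi'(\xi_t)=1.$$
By the Borel–Cantelli lemma, $B(\xi_t)=O(\log t)$ almost surely.

Let $H^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2$. Total variation distance is at most $H$, and $H^2$ is subadditive over products. Also,
$$H^2\{g(\cdot-a),g(\cdot-b)\}\le I(a-b)^2/4. \tag{S.1}$$

We use two published results repeatedly.

*The Kabanov–Liptser–Shiryaev criterion* (Shiryaev 1996, Section VII.6). Let $P$ and $Q$ be laws of a real sequence with positive finite-dimensional densities. If the squared Hellinger distances between their one-step conditional densities are summable $P$-almost surely, then $P\ll Q$.

*Strong approximation* (Komlós, Major and Tusnády 1976). Partial sums of standardized i.i.d. variables with four moments can be coupled to a Brownian motion with error $o(t^{1/4})$ almost surely. With an exponential moment, the maximal error up to time $t$ is $O(\log t)$, almost surely and in every $L^q$.

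The difference $\Phi(1)\sum_{s\le t}w_s-\sum_{s\le t}\epsilon_s$ is a fixed linear combination of $w_t,\ldots,w_{t-p+1}$. Since $\epsilon_t=o(t^{1/4})$, we have almost surely
$$\sum_{s\le t}w_s=\omega W_t+o(t^{1/4}),\qquad\text{and}\qquad Z_t=o(t^{1/4})\ \text{ if }|\rho|<1. \tag{S.2}$$
For a fixed model with $\mu>0$ satisfying (R2), (R4) and (R5), it follows that almost surely
$$Y_t=\xi_t+\eta_t,\qquad \eta_t=\log\left|\frac{X_t}{\mu t}\right|=\zeta_t+O(t^{-3/4}),\qquad \zeta_t=\sqrt{\frac\theta I}\,\frac{W_t}t. \tag{S.3}$$
We couple the partial sums of $\sqrt I\psi(\xi_s)$ to a Brownian motion $\widetilde W$, with $(\xi,\widetilde W)$ independent of $(X,W)$.

**Lemma 1.** *Under the assumptions of Theorem 2, let $k>0$ and*
$$R_t=\sqrt I\,t^{-k-1/2}\sum_{s<t}s^k\psi(Y_s),\qquad v(k,\theta)=\frac{k+1+2\theta}{(k+1)(2k+1)}.$$
*Then $R_t=O_p(1)$, and $R_t=O(\log t)$ almost surely. Moreover,*
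$$\frac1{\log(N/n)}\sum_{t=n}^N\frac{R_t^2}t\longrightarrow v(k,\theta).$$
*This holds almost surely if $n=1$ and $N\to\infty$, and in probability if $n\to\infty$ and $N/n\to\infty$.*

Note that $v$ is strictly increasing in $\theta$ and equals one when $k=\kappa$.

*Proof.* By (S.3) and Taylor's formula,
$$\psi(Y_s)=\psi(\xi_s)+\zeta_s+\{\psi'(\xi_s)-1\}\zeta_s+O(s^{-3/4}\log s).$$
The series $\sum_ss^{-1/4}\{\psi'(\xi_s)-1\}\zeta_s$ is an $L^2$-bounded martingale. By Kronecker's lemma, the last two terms therefore contribute $O(t^{-1/4}\log t)$ to $R_t$.

For the first term, use summation by parts and the coupling to $\widetilde W$. For the second, replace the sum by an integral, noting that the oscillation of $W$ on $[s,s+1]$ is $O(\log s)$. Each step changes $R_t$ by $O(t^{-1/2}\log t)$. Thus $R_{\lfloor t\rfloor}-U(\log t)\to0$ almost surely, where
$$U(\log t)=t^{-1/2}\int_0^t\Big[(s/t)^k\,d\widetilde W_s+\frac{\sqrt\theta}k\{1-(s/t)^k\}\,dW_s\Big].$$

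By Brownian scaling, $U$ is a continuous stationary Gaussian process. Its variance is $v(k,\theta)$. Its covariance at lag $x$ is $O(e^{-x/2})$, so it is ergodic. Its supremum over a unit interval is integrable, so $U(x)=O(x)$ almost surely. The claims follow from stationarity and the ergodic theorem. ∎

### A.2 The proof of Theorem 1

The ADF regression is equivalent to regressing $X_t^*$ on $1,t,X_{t-1}^*,\ldots,X_{t-q}^*$ and testing that the $q$ lag coefficients sum to one. Put $a_T=\sqrt T$ and $F=\omega W$ if $\mu=0$. Put $a_T=T$ and $F(x)=\mu x$ otherwise. Then $X_{\lfloor Tx\rfloor}/a_T$ converges weakly to $F(x)$.

Approximate the path by step functions, and apply the law of large numbers to $u_t$ and $u_tu_{t-j}$. The detrended cross-product matrix of $(X_t^*,\ldots,X_{t-q}^*)$, divided by $Ta_T^2$, then converges in distribution to the matrix with entries $s_0+s_11\{i=j\}$. Here
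$$s_0=\beta^2\int_0^1\overline F^2\ge0,\qquad s_1={\rm Var}(u_t)\int_0^1F^2>0,$$
and $\overline F$ is the detrended version of $F$.

The limit matrix is positive definite. The estimated sum of coefficients therefore converges in distribution to $qs_0/(qs_0+s_1)<1$, and its reported standard error is $O_p(T^{-1/2})$. ∎

### A.3 The proof of Theorem 2

**Proof of Theorem 2(1).** Let $P^Y$ be the law of $(Y_t)$, and let $P^\circ$ be the law of $(\xi_t+\zeta_t)$. Let $Q$ be the law under which the variables $Y_t-h_t$ are i.i.d. with density $g$. We first prove
$$P^Y\ll P^\circ\ll Q. \tag{S.4}$$

By (S.3), $\sum_t(\eta_t-\zeta_t)^2<\infty$. The first relation follows by applying (S.1) and the Kabanov–Liptser–Shiryaev criterion conditionally on $(X,W)$. If $\kappa=0$, then $P^\circ=Q$. In Steps 1–3 we therefore take $\kappa>0$ and $Y_t=\xi_t+\zeta_t$, and put $\widehat\zeta_t=E(\zeta_t\mid Y_1,\ldots,Y_{t-1})$.

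*Step 1: a lower bound for the prediction error.* Let $a_s=s^{\kappa+1}$ and
$$S=\sum_{s\le t}\Delta a_s\,\Delta W_s+\sqrt{\theta/I}\sum_{s<t}s^{-1}a_s\ell'(\xi_s).$$
Consider the log joint density of $(W_1,\ldots,W_t,Y_1,\ldots,Y_{t-1})$. The variable $S$ is minus its derivative in the direction $(a_s)$ of the $W$ coordinates. Integrating out those coordinates gives $E(S\mid Y_1,\ldots,Y_{t-1})=0$. Also $E(W_tS)=a_t$, and
$$E(S^2)\le\{(\kappa+1)^2+\theta\}\frac{t^{2\kappa+1}}{2\kappa+1}=(\kappa+1)t^{2\kappa+1}.$$
By the Cauchy–Schwarz inequality,
$$E(\zeta_t-\widehat\zeta_t)^2\ge\frac\theta{It^2}\cdot\frac{a_t^2}{E(S^2)}\ge\frac\kappa{It}. \tag{S.5}$$

*Step 2: the recursion meets this bound up to a summable error.* Let $\psi_s$ be $\psi$ clipped to $[-s,s]$. Define $\widetilde h_t$ as in (4), with $\psi_s(Y_s)$ in place of $\psi(Y_s)$. Write
$$\psi_s(Y_s)=\psi(\xi_s)+\zeta_s+\{\psi'(\xi_s)-1\}\zeta_s+r_s.$$
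On the event $\{|\zeta_s|\le1,\ B(\xi_s)\le Is\}$, clipping is inactive and $|r_s|\le B(\xi_s)\zeta_s^2/I$. The complement has probability exponentially small in $s$, and $\|r_s\|_4\le Cs$. Hence $\|r_s\|_2\le C/s$.

The terms $\{\psi'(\xi_s)-1\}\zeta_s$ are orthogonal, with variances $O(1/s)$. Up to an error of $L^2$ norm $O(1/t)$, the difference $\widetilde h_t-\zeta_t$ is therefore
$$\frac\kappa{t^{\kappa+1}}\sum_{s<t}s^\kappa\psi(\xi_s)+\frac{\sqrt{\theta/I}}t\sum_{j\le t}\Big\{\frac\kappa{t^\kappa}\sum_{s=j}^{t-1}s^{\kappa-1}-1\Big\}\Delta W_j.$$
The two sums are independent. The expression in braces is $-(j/t)^\kappa+O(t^{-\delta})$ uniformly in $j$, where $\delta=\min(\kappa,1/2)$. Thus
$$E(\widetilde h_t-\zeta_t)^2\le\frac{\kappa^2+\theta}{(2\kappa+1)It}+O(t^{-1-\delta})=\frac\kappa{It}+O(t^{-1-\delta}).$$

Since $\widehat\zeta_t$ is an orthogonal projection, subtracting (S.5) gives $E(\widetilde h_t-\widehat\zeta_t)^2=O(t^{-1-\delta})$. Clipping occurs only finitely often, so $h_t-\widetilde h_t=O(t^{-1-\kappa})$. Consequently,
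$$\sum_t(h_t-\widehat\zeta_t)^2<\infty\quad\text{almost surely}. \tag{S.6}$$

*Step 3: from conditional means to conditional densities.* We claim that, for any centered random variable $D$,
$$H^2\{Eg(\cdot-D),g\}\le CE(D^4). \tag{S.7}$$
Let $d_0=\min(1,c_0/3)$. Split $Eg(y-D)=g_1(y)+g_2(y)$ according to whether $|D|\le d_0$ or $|D|>d_0$. Then $\int g_2\le CE(D^4)$. For $|d|\le d_0$,
$$\left|\frac{g(y-d)}{g(y)}-1+d\,\ell'(y)\right|\le d^2\{B(y)+B(y)^2\}e^{d_0B(y)}.$$
Since $E(D)=0$, both $P(|D|>d_0)$ and $|E(D;|D|\le d_0)|$ are at most $CE(D^2)$. Hence
$$|g_1/g-1|\le CE(D^2)(1+B)^2e^{d_0B}.$$
Now (S.7) follows from (R5) and the inequality $H^2(g_1+g_2,g)\le2\int g_2+2\int(g_1-g)^2/g$.

Apply (S.7) conditionally on the past, with $D=\zeta_t-\widehat\zeta_t$. The resulting bounds are almost surely summable, because $E(D^4)\le16E(\zeta_t^4)=O(t^{-2})$. Together with (S.1) and (S.6), this verifies the Kabanov–Liptser–Shiryaev criterion and proves (S.4).

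*Step 4: the likelihood.* Return to the true model. By (S.4), the density of $(Y_1,\ldots,Y_T)$, divided by $\prod_{t\le T}g(Y_t-h_t)$, converges almost surely to a positive finite limit.

The remaining factor of $f_T$ is the conditional probability of the observed signs given $Y_1,\ldots,Y_T$. The signs are eventually positive, so the infinite sign sequence takes countably many values. For each value, dominated martingale convergence shows that the conditional probability of its first $T$ entries converges to its conditional probability given all the $Y_t$. At the observed value, this limit is almost surely positive. ∎

**Proof of Theorem 2(2).** Let $P$ be the law of $(X_t^*)$. Let $P^\dagger$ be the law of $(\mu te^{\zeta_t}u_t)$, which depends only on $(\mu,\kappa)$ and $g$. A subscript $>n$ denotes the marginal law of the coordinates after time $n$. Conditioning on $(X,W)$ and using (S.1) and (S.3), we obtain
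$$\|P_{>n}-P^\dagger_{>n}\|_{\rm TV}\le P(X_t\le0\text{ for some }t>n)+E\min\Big[1,\Big\{I\sum_{t>n}(\eta_t-\zeta_t)^2\Big\}^{1/2}\Big]\to0. \tag{S.8}$$
So $\|P_{>n}-P'_{>n}\|_{\rm TV}\to0$ for any other model $P'$ with the same $(\mu,\kappa)$.

By (R2), $(X_t)$ is Markov of order $p+1$ with positive transition densities. Given $(X_t,u_t)_{t>n}$, the vector $(X_1,\ldots,X_n)$ therefore has a positive density, and so does $(X_1^*,\ldots,X_n^*)$. Hence $P$ is equivalent to ${\rm Leb}_n\otimes P_{>n}$, and likewise for $P'$.

Suppose $P(\mathcal N)=0$. Let $\mathcal N_n$ be the set of sequences $(x_t)_{t>n}$ at which the section of $\mathcal N$ has positive Lebesgue measure. Then $P_{>n}(\mathcal N_n)=0$, and so
$$P'(\mathcal N)\le P'_{>n}(\mathcal N_n)\to0.$$
Thus $P'\ll P$, and symmetry gives equivalence. The same argument gives $P^\dagger\ll P$.

Finally, the sample median of the $|X_t^*|/t$ converges almost surely to $\mu$ times the median of $u_t$. This separates different values of $\mu$. For a common $\mu$, the almost sure limit in Lemma 1 with $k=1$ separates different values of $\kappa$. ∎

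### A.4 The proof of Theorem 3(1) and Corollary 1

Write $f_{0,T}$ and $f_{1,T}$ for the two likelihoods. The data are generated under $P_0$ in Steps 1–3.

*Step 1: an initial segment.* Let $D_n$ be the ratio of the densities of the true values $(X_1,\ldots,X_n)$ under $P_1$ and $P_0$. We choose $n=n_T\to\infty$ such that
$$L:=\log(T/n)\sim\log c_T,\qquad \log D_n=o_p(L).$$
In case (a), $D_n$ is positive, finite and independent of $T$. Any sufficiently slowly growing $n$ will do.

In case (b), let $M_t=\sum_{s\le t}\epsilon_s$. Then
$$\log D_n=-\frac{c_T}{T\sigma^2}\sum_{t\le n}M_{t-1}\epsilon_t-\frac{c_T^2}{2T^2\sigma^2}\sum_{t\le n}M_{t-1}^2. \tag{S.9}$$
The choice $n=\lceil(\log c_T)^{1/4}T/c_T\rceil$ gives $\log D_n=O_p\{(\log c_T)^{1/2}\}$, as required.

We remark that (S.9) also gives $-c_T^{-2}\log D_T\xrightarrow{d}\frac12\int_0^1W^2$. Without measurement error, rejecting when $D_T>e^{-c_T}$ therefore has vanishing size and type II error at most $e^{-c_T}$.

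*Step 2: the null likelihood.* Unless stated otherwise, sums and products now run over $n<t\le T$. We show that
$$\log f_{0,T}=\log f_{0,n}+\sum\ell(Y_t)+\kappa^2L/2+o_p(L). \tag{S.10}$$
By Theorem 2(1), it suffices to evaluate $\sum\{\ell(Y_t-h_t)-\ell(Y_t)\}$. Lemma 1 with $k=\kappa$ gives $h_t=\kappa R_t/\sqrt{It}=O(t^{-1/2}\log t)$ and $I\sum h_t^2=\kappa^2L+o_p(L)$.

Put $\xi_t^\circ=Y_t-h_t$ and
$$m_t=1\{|h_t|\le1\}\big[h_t\ell'(\xi_t^\circ)+\tfrac12h_t^2\{\ell''(\xi_t^\circ)+I\}\big].$$
For all large $t$,
$$\ell(Y_t-h_t)-\ell(Y_t)=\tfrac12Ih_t^2-m_t+O\{B(\xi_t^\circ)|h_t|^3\}.$$
We have $B(\xi_t^\circ)=O(\log t)$ almost surely under $Q$, and hence under $P_0$ by (S.4). The remainders are thus summable.

Under $Q$, the $m_t$ are martingale differences with conditional variances at most $Ch_t^2$. Stopping and Chebyshev's inequality give, for any fixed $K$,
$$Q\Big(\Big|\sum m_t\Big|>L^{3/4},\ \sum h_t^2\le KL\Big)\to0.$$
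By (S.4), the same holds under $P_0$. This proves (S.10).

*Step 3: the alternative likelihood.* Construct an auxiliary path $X'$ as follows. Draw $(X_1',\ldots,X_n')$ from the $P_0$ conditional law of $(X_1,\ldots,X_n)$ given $X_1^*,\ldots,X_n^*$. Then continue it with the $P_1$ recursion and fresh innovations.

Its first $n$ coordinates have the null marginal law, and $(X,X')$ is independent of $(\xi_t)_{t>n}$. Put $\eta_t'=\log|X_t'/(\mu t)|$. Bayes' formula gives
$$f_{1,T}=f_{0,n}\,\Big\{\prod g(Y_t)\Big\}\,E(F\mid X_1^*,\ldots,X_T^*), \tag{S.11}$$
where
$$F=D_n(X')\prod1\{{\rm sgn}\,X_t'={\rm sgn}\,X_t^*\}\frac{g(Y_t-\eta_t')}{g(Y_t)}.$$

Put $b_t=|X_t-\mu t|/(\mu t)$, and define $b_t'$ in the same way from $X'$. For $t>n$,
$$\|b_t\|_4\le Ct^{-1/2},\qquad \|b_t'\|_4\le C\sqrt n/t.$$
For the second bound, $X_t'-\mu t$ follows a stable recursion from initial values of size $O(\sqrt n)$. The fresh innovations contribute $O(1)$ in case (a), and $O(\sqrt{T/c_T})=O(\sqrt n)$ in case (b).

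With probability $1-O(1/n)$, all $b_t$ and $b_t'$ with $t>n$ are therefore at most $1/4$. On this event the signs agree, $|\eta_t|\le2b_t$ and $|\eta_t'|\le2b_t'$. Also,
$$\ell(Y_t-\eta_t')-\ell(Y_t)=-\eta_t'\ell'(\xi_t)+O\{B(\xi_t)b_t'(b_t+b_t')\}.$$
The sum $\sum1\{b_t'\le1/4\}\eta_t'\ell'(\xi_t)$ has second moment at most $C\sum n/t^2\le C$. The remainders have total expectation at most $C\sum(\sqrt n\,t^{-3/2}+n/t^2)\le C$. Thus $\log F=o_p(L)$.

By the conditional Markov inequality, $F$ exceeds $K$ times its conditional expectation with probability at most $1/K$. Hence (S.11) yields
$$\log f_{1,T}\ge\log f_{0,n}+\sum\ell(Y_t)-o_p(L). \tag{S.12}$$

*Step 4: conclusion.* By (S.10) and (S.12), there are numbers $x_T=\{\kappa^2/2+o(1)\}\log c_T$ with $P_0(f_{0,T}\le e^{x_T}f_{1,T})\to1$. Therefore
$$E_1(1-\varphi_T)\ge e^{-x_T}\{E_0(1-\varphi_T)-o(1)\},$$
which proves part (1). ∎

**Proof of Corollary 1.** For part (1), apply Theorem 3(1) in case (a) for each $\sigma$, and note that $\kappa\to0$ as $\sigma\to0$.

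For part (2), let $P^\dagger$ be the law of $(\mu tu_t)$. For fixed $T$, (S.1) shows that the law of the observed random walk converges in total variation to that under $P^\dagger$ as $\sigma\to0$. Hence $\liminf_TE^\dagger(1-\varphi_T)>0$. Appendix A.3 shows that $P^\dagger\ll P_1$. So $E_1(1-\varphi_T)$ cannot tend to zero along any subsequence. ∎

### A.5 The proof of Theorem 4 and Theorem 3(2)

Write $c=c_T$, take $n$ and $N$ as in Section 4.1, and put $L=\log(N/n)\sim(1-2\lambda)\log c$. Let $b_t$ be as in Appendix A.4.

*Step 1: a likely event.* Define
$$G=\Big\{\max_{n\le t\le T}b_t\le1/4,\quad|\log(\widehat\mu/\mu)|\le c^{\lambda/4}T^{-1/2}\Big\}.$$
If the innovations have $q\ge4$ moments, then $\|\max_{s\le t}|Z_s|\|_q\le C\sqrt t$. This is Burkholder's inequality for the partial sums of the innovations, followed by summation by parts. It is uniform over $0\le\rho\le1$. Hence
$$P\Big(\max_{n\le t\le T}b_t>\tfrac14\Big)\le Cn^{1-q/2},\qquad P\Big(\max_{T/2<t\le T}b_t>\tfrac14c^{\lambda/4}T^{-1/2}\Big)\le Cc^{-q\lambda/4}.$$

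Consider the sample median of $\{\xi_t:T/2<t\le T\}$. By Hoeffding's inequality and the positivity of $g$, it differs from the population median by more than $\frac12c^{\lambda/4}T^{-1/2}$ with probability at most $2\exp(-c^{\lambda/2}/C)$.

Recall that $n\ge c^\lambda$, and that $|\eta_t|\le2b_t$ when $b_t\le1/4$. It follows that $P(G^c)\to0$ in part (1), and $P(G^c)=O(c^{-K})$ for every $K$ in part (2).

*Step 2: the null.* On $G$, uniformly for $n\le t\le N$,
$$\big|\widehat R_t-R_t+(n/t)^{k+1/2}R_n\big|\le\frac{Cc^{\lambda/4}}{\sqrt{Tt}}\sum_{s<t}B(\xi_s)=O_p(c^{-\lambda/4}).$$
Also $R_n^2\sum_{t\ge n}(n/t)^{2k+1}/t=O_p(1)$. Lemma 1 gives $\widehat V\xrightarrow{p}v(k,\theta)\ge1$, which proves part (1).

*Step 3: Gaussian approximation under the alternative.* Here $\|b_s\|_q\le C\sqrt{T/c}/s$ for every $q$. On $G$, the $s$th value of $\psi$ in $\widehat R_t$ differs from $\psi(\xi_s)$ by at most $CB(\xi_s)(b_s+c^{\lambda/4}T^{-1/2})$. Define
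$$U_x=(ne^x)^{-k-1/2}\int_n^{ne^x}s^k\,d\widetilde W_s,\qquad V=\frac1L\int_0^LU_x^2\,dx.$$
Strong approximation and summation by parts give, for $n\le t\le N$,
$$\big\|(\widehat R_{\lfloor t\rfloor}-U_{\log(t/n)})1_G\big\|_q\le C\Big(\sqrt{\frac T{ct}}+c^{\lambda/4}\sqrt{\frac tT}+\frac{\log t}{\sqrt t}\Big)\le Cc^{-\lambda/4}.$$
By Minkowski's inequality, $\|(\widehat V^{1/2}-V^{1/2})1_G\|_q\le Cc^{-\lambda/4}$. So $|\widehat V^{1/2}-V^{1/2}|\le c^{-\lambda/8}$ outside an event of probability $O(c^{-K})$, for every $K$.

*Step 4: an exponential bound.* The process $U$ solves $dU=-(k+\frac12)U\,dx+dW'$ with $U_0=0$, for a Brownian motion $W'$. By Itô's formula,
$$k\int_0^LU\,dW'-\frac{k^2}2\int_0^LU^2dx=\frac k2U_L^2+\frac L2\{k(k+1)V-k\}.$$
The exponential of the left side has expectation at most one. Hence
$$P(V\ge a)\le\exp[-L\{k(k+1)a-k\}/2].$$
Taking $a=1-\lambda-o(1)$ and using Step 3 proves part (2). ∎

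**Proof of Theorem 3(2).** Take $k=\kappa$. For each $\lambda$, the test above has level $\alpha$ at $P_0$ for large $T$, so the most powerful test has no larger type II error. Let $\lambda\downarrow0$, and combine this with Theorem 3(1). ∎

### A.6 The proof of Theorem 5

*Step 1: the scale estimator.* Let $\rho=1-c/T$ and $S_t=\sum_{s\le t}w_s$. Then $Z_t-S_t=-(c/T)\sum_{s<t}Z_s$. For $0\le s\le t\le T$,
$$\|Z_t-Z_s\|_2\le C\sqrt{t-s},\qquad \|Z_t-S_t\|_2\le Ct^{3/2}/T.$$
By the mean ergodic theorem, $\delta_j=\|j^{-1}\sum_{s\le j}(u_s-\beta)\|_2\to0$.

Split $\{1,\ldots,t\}$ into blocks of length $\lceil\sqrt t\rceil$ and a remainder. In $\sum_s(u_s-\beta)Z_s$, replace $Z_s$ by its value at the start of its block. The Cauchy–Schwarz inequality, which needs no independence, gives
$$E\Big|\sum_{s\le t}(X_s^*-\beta S_s)\Big|\le C\big(t^{3/2}\delta_{\lceil\sqrt t\rceil}+t^{5/4}+t^{5/2}/T\big).$$
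After multiplication by $t^{-5/2}$, these bounds sum to $o(\log T)$. We may thus replace $X_s^*$ by $\beta S_s$ in $\widehat\omega$.

By (S.2), $t^{-3/2}\sum_{s\le t}S_s=\omega t^{-3/2}\int_0^tW_s\,ds+o(1)$. As in Lemma 1, the main term is a stationary ergodic Gaussian process in $\log t$. Its variance is $\omega^2/3$, so its mean absolute value is $\omega\sqrt{2/(3\pi)}$. The ergodic theorem gives $\widehat\omega\xrightarrow{p}|\beta|\omega$.

*Step 2: the path.* Let a bar denote an average over $t-n_0<s\le t$. Put $\Omega=\max|Z_s-Z_t|$, over $s,t\le T$ with $|s-t|\le n_0$. Then
$$|\widehat X_t-\beta Z_t|\le|\bar u_t-\beta|\max_{s\le T}|Z_s|+\overline{|u|}_t(|m|+\Omega)+\overline{|e|}_t.$$
By (S.2) and summation by parts, $Z_{\lfloor Tx\rfloor}/\sqrt T$ converges weakly to $\omega J_c(x)$. So $\max_s|Z_s|=O_p(\sqrt T)$ and $\Omega=o_p(\sqrt T)$.

Moreover, $\|\bar u_t-\beta\|_2=\delta_{n_0}\to0$, and the other two averages are bounded in $L^2$. It follows that
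$$T^{-1/2}(\widehat X_T-\beta Z_T)\xrightarrow{p}0,\qquad T^{-2}\sum_{t=n_0}^T(\widehat X_t-\beta Z_t)^2\xrightarrow{p}0.$$
The terms with $t<n_0$ are negligible in $A_2$. Together with Step 1, this proves part (1).

*Step 3: fixed alternatives.* Here $\max_{t\le T}|X_t|=O_p(T^{1/4})$ by (S.2). Since $|\widehat X_t|\le\overline{|u|}_t\max_s|X_s|+\overline{|e|}_t$, we have $\widehat\omega^2\widehat A_j=O_p(T^{-1/2})$. The sequence $\widehat\omega\log T$ is nondecreasing and eventually positive. So $1/\widehat\omega=O(\log T)$ almost surely, and part (2) follows. ∎

### A.7 The proof of Theorem 6

**Proof of Theorem 6(1).**

*Step 1: recurrence.* The vector $\Xi_t=(X_t,\ldots,X_{t-2p-1})$ is a Markov chain. By (R2), its $(2p+2)$-step transition density is continuous and positive. So the chain is irreducible and aperiodic, and compact sets are small. An invariant measure $\pi$ is obtained by giving $X_t$ Lebesgue measure and, independently, giving the increments their stationary law.

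The skew product generated by a centered integrable function over an ergodic system is conservative (Atkinson 1976). Hence the probability of visiting a given ball infinitely often equals one for $\pi$-almost every starting point in that ball. This probability is a harmonic function of the starting point. Positivity of the transition density makes it one almost everywhere, and then everywhere. The chain is therefore Harris recurrent.

Let $N_T=\sum_{t\le T}1\{|X_t|\le1\}$. The ratio ergodic theorem for Harris chains (Meyn and Tweedie 1993, Theorem 17.3.2) gives
$$N_T^{-1}\sum_{t\le T}F(\Xi_t)\to\pi(F)/2\quad\text{almost surely, for }F\in L^1(\pi). \tag{S.13}$$

Wang and Phillips (2009, Corollary 2.2) treat partial sums of a stationary linear process whose coefficients are summable with nonzero sum, and whose innovations have finite variance and an integrable characteristic function. Their result gives that $N_T/\sqrt T$ converges in distribution to $2/\omega$ times Brownian local time at zero. This limit is almost surely positive.

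For an aperiodic Harris chain, the laws started from any two initial distributions merge in total variation (Meyn and Tweedie 1993, Theorem 18.1.2). The same limit therefore holds under our initial values.

*Step 2: the estimating equations.* Let $\gamma_j$ be the stationary autocovariances of $w_t$, and let $\Gamma=(\gamma_{i-j})_{i,j\le p}$, which is positive definite. Since
$$\int\tfrac12\{{\rm sgn}(x)-{\rm sgn}(x-w)\}\,dx=w,$$
we have $\pi(d_tw_{t+j})=\gamma_j$. Also $|X_t|\le|w_t|$ whenever $d_t\ne0$. So $d_t^2(1+X_{t+j}^2)$ is $\pi$-integrable for $-p-1\le j\le p$.

Write $\Delta X_s^*=\beta w_s+\nu_s-\nu_{s-1}$, where $\nu_s=(u_s-\beta)X_s$. Given $X$, the sum $\sum_td_t\nu_{t+j}$ is centered with variance
$${\rm Var}(u_t)\sum_td_t^2X_{t+j}^2=O_p(\sqrt T),$$
by (S.13). For $i\ge1$, the sum $\sum_td_t\epsilon_{t+i}$ is a martingale with predictable variation $O_p(\sqrt T)$. Both sums are therefore $O_p(T^{1/4})$. Consequently,
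$$N_T^{-1}(\widetilde\gamma_{i-j})_{i,j\le p}\xrightarrow{p}\beta\Gamma/2,\qquad \widetilde\gamma_i-\sum_j\phi_j\widetilde\gamma_{i-j}=O_p(T^{1/4}).$$
Since $1/N_T=O_p(T^{-1/2})$, part (1) follows. ∎

**Proof of Theorem 6(2).**

*Step 1: a family with constant long-run variance.* For small $\tau\ge0$, define a model by
$$A_\tau(z):=\Phi_\tau(z)/\sigma_\tau=\Phi(z)/\sigma+\tau(1-z),\qquad\Phi_\tau(0)=1.$$
Its coefficient vector differs from $\phi$ by $\tau\sigma(1+\tau\sigma)^{-1}\{(1,0,\ldots,0)^{\rm T}-\phi\}$. This has exact order $\tau$, because $\Phi(1)\ne0$.

Let $\mathcal L$ be the lag operator, and let $\pi_\tau$ be the density of $(X_1,\ldots,X_T)$. Under $\pi_\tau$, the variables $z_t=A_\tau(\mathcal L)w_t$ are independent standard normal. The score for $\tau$ is $\sum_t(\sigma_\tau-z_t\Delta w_t)$.

Consider a smooth vector field $V$ with $V_t=V_t(X_1,\ldots,X_t)$ and $V_t=0$ for $t\le0$. Put
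$$\mathcal D(V)=-\frac{{\rm div}(\pi_\tau V)}{\pi_\tau}=\sum_{t\le T}\Big\{z_tA_\tau(\mathcal L)\Delta V_t-\frac{\partial V_t}{\partial X_t}\Big\}.$$
For the fields used below, Gaussian integration by parts shows that the summands are martingale differences. With $V^0=A_\tau(\mathcal L)^{-1}w$, the score equals $-\mathcal D(V^0)$.

*Step 2: the information in the observed data.* Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[-1,1]$ and $\chi=1$ outside $[-2,2]$. Put $V_t^1=\chi(X_t)V_t^0$ and $V^2=V^0-V^1$.

Integrate by parts in the joint density of $(X,X^*)$. There is no boundary term at $X_t=0$, because $V_t^1$ vanishes near it. This gives
$$E\{\mathcal D(V^1)\mid X^*\}=-E\Big\{\sum_tV_t^1\ell'(\xi_t)/X_t\,\Big|\,X^*\Big\}.$$
The score of the observed data is the conditional expectation of $-\mathcal D(V^0)$. Its variance $\mathcal I_T(\tau)$ therefore satisfies
$$\mathcal I_T(\tau)\le I\sum_tE(V_t^1/X_t)^2+E\{\mathcal D(V^2)^2\}. \tag{S.14}$$

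Uniformly for small $\tau$, we have ${\rm Var}(X_t)\ge t/C$, while $z_t$ and $V_t^0$ are centered Gaussian with bounded variances. Let $\Upsilon$ be any of the variables $z_s$ or $V_s^0$. Regressing $\Upsilon$ on the standardized $X_t$, and using the boundedness of $(1+x^4)e^{-x^2/2}$, gives
$$E\{(1+\Upsilon^4)F(X_t)\}\le Ct^{-1/2}\int F(x)\,dx\qquad(F\ge0). \tag{S.15}$$

For the first term of (S.14), use $F(x)=\chi(x)^2/x^2$. For the second, the square of the $t$th martingale difference in $\mathcal D(V^2)$ is at most
$$C\sum_{j=0}^{\min(p+1,\,t-1)}\{1+z_t^4+(V_{t-j}^0)^4\}\,1\{|X_{t-j}|\le2\}.$$
By (S.15), $\mathcal I_T(\tau)\le C\sqrt T$ uniformly for small $\tau$.

*Step 3: two hypotheses.* The Hellinger distance between the observed laws at $0$ and $\tau$ is at most
$$\tfrac12\int_0^\tau\mathcal I_T(s)^{1/2}ds\le C\tau T^{1/4}.$$
Take $\tau=T^{-1/4}/(2C)$. The total variation distance is then at most $1/2$, and the two coefficient vectors differ by at least $2aT^{-1/4}$ for some $a>0$.

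For any estimator, the events that it lies at distance less than $aT^{-1/4}$ from each of the two vectors are disjoint. The two error probabilities therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎
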